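\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\OPT}{\textsf{\upshape OPT}}
\newcommand{\Err}{\textsf{\upshape Err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\Ms}{M^{\star}}
\newcommand{\gs}{g^{\star}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\BDES}{\textsc{B-DES}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
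\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Contexts Make Memory Expensive:\\ Minimax Regret for Contextual Bandits with Evolving States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with deterministically evolving states ($\BDES$), each action moves a hidden state at rate $\lambda$, and the state scales later rewards. Khosravi, Paes Leme, Podimata and Tsorvantzis introduced the model and asked how contexts and multi-dimensional states change the attainable regret. We answer this for i.i.d.\ contexts and an arbitrary class of $N$ candidate models, against the best history-dependent policy. For the contextual version of their model with $K$ arms, the minimax regret is
\[
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT\log N/\lambda},\ \sqrt{KT\log N}+\lambda T^2\Big\}\Big)\qquad\text{for every }\lambda\in[0,1].
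\]
This holds when the parameters are bounded away from zero, and up to a factor $\sqrt K$ otherwise. For a hidden linear state of any dimension and rewards of degree $k$ in the state, the minimax regret is $\widetilde\Theta(\sqrt{K(K/\lambda)^kT\log N})$ once the class and the horizon are large enough. The dimension plays no role. For rewards that are merely Lipschitz, learning can take time exponential in $1/\lambda$. These rates do not require the context distribution to be known, but no algorithm attains them without knowing $\lambda$.
\end{abstract}

\section{Introduction}

A platform that shows a poor ad today pays for it later, because the user learns to ignore ads. \citet{hohnhold} measured this effect, and \citet{khosravi} turned it into a learning problem called \emph{bandits with deterministically evolving states} ($\BDES$). Arm $a$ has an immediate value $r(a)$ and an end state $b(a)$. Pulling it in the hidden state $q$ gives a click with probability $r(a)q$ and moves the state to $(1-\lambda)q+\lambda b(a)$.

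That model offers the same $K$ ads in every round. A real platform sees a new query with new candidates each time, and predicts $r$ and $b$ from features. \citet{khosravi} end their paper by asking for a contextual or multi-dimensional theory, and in particular how contexts and states together affect regret.

Contexts remove the main tool of their analysis, which is to repeat an arm until the state settles. The learner cannot repeat a context. It sees $b$ only through a noisy average over about $1/\lambda$ different context--arm pairs. The benchmark is also harder, since the optimal policy now reacts to the hidden state. One can treat the recent history as an observed state, but it takes $K^{1/\lambda}$ values even when the contexts are fixed.

\subsection{Our Contributions}

We study the standard realizable setting (Section~\ref{sec:model}). Contexts are i.i.d., and the true model lies in a known but otherwise arbitrary class of size $N$. A \emph{product model} is the model above with $r(x,a)$ and $b(x,a)$ depending on the context $x$. It is \emph{positive} if $r,b\ge\rho$ for a fixed constant $\rho\in(0,1/4]$.

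\begin{theorem}\label{thm:product}
For $\lambda\in[0,1]$, let
\[
\mathcal R=\min\Big\{T,\ \sqrt{KT\log N/\lambda},\ \sqrt{KT\log N}+\lambda T^2\Big\}.
\]
Regret $\tO(\mathcal R)$ is attainable on every class of positive product models, and $\tO(\sqrt K\,\mathcal R)$ on every class of product models. If $N\ge C(K\min\{T,1/\lambda\})^5$ for an absolute constant $C$, some class of positive product models forces regret $\Omega(\mathcal R)$.
\end{theorem}

So the memory length $1/\lambda$ multiplies the usual contextual complexity $K\log N$ (Table~\ref{tab}). In particular, linear regret is unavoidable at $\lambda=\Theta(1/T)$ once contexts are present. The condition on $N$ only asks that $\log N$ be at least logarithmic in the other parameters.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c|c}
\toprule
 & $\lambda\le T^{-3/2}$ & $T^{-3/2}\le\lambda\le 1/T$ & $\lambda=\Theta(1/T)$ & $1/T\le\lambda\le1$\\
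\midrule
Minimax regret & $\sqrt T$ & $\lambda T^2$ & $T$ & $\sqrt{T/\lambda}$\\
\bottomrule
\end{tabular}
\caption{Product models with $K$ fixed and $N$ a large power of $T$, up to logarithmic factors.}
\label{tab}
\end{table}

Our second result allows a state of any dimension, unknown linear dynamics, and a reward that is a polynomial of degree $k$ in the state.

\begin{theorem}\label{thm:degree}
Fix $k\ge1$ and let $d=K(K/\lambda)^k$. On every class of degree $k$ one can attain regret
\[
\tO\Big(\sqrt{dT(\log N+1/\lambda)}+d\log N/\lambda\Big).
\]
If $\lambda\le1/2$, $T\ge4k/\lambda$ and $N\ge C_kd^5$, some class of degree $k$ forces regret $\Omega(\min\{T,\sqrt{dT\log N}\})$.
\end{theorem}

The two bounds match in all of $K,\lambda,T,N$ when $\log N\ge1/\lambda$ and $T\ge d\log N/\lambda^2$. Outside this range they leave a gap.

The upper bounds must avoid three separate losses.
\begin{itemize}
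\item \emph{There are exponentially many histories.} Once the contexts are fixed, however, the rewards of all models lie in one space of dimension $\tO(d)$. We run a potential argument in that space for each context sequence.
\item \emph{Consecutive samples share almost all of their history.} Standard concentration therefore loses a factor $1/\lambda$. We show that a warm-up removes this loss for all feedback policies at once (Section~\ref{sec:general}).
\item \emph{Changing policy can cost $1/\lambda$ reward.} For product models with small $\lambda$, a logarithmic number of changes suffices (Section~\ref{sec:slow}). For larger $\lambda$, we arrange the changes so that their costs telescope (Section~\ref{sec:fast}).
\end{itemize}
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:robust} shows that both theorems hold when the context distribution is unknown, and that an unknown $\lambda$ has a polynomial price.

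\subsection{Related Work}

\citet{khosravi} study one context and a scalar state. Their bounds include $\tO((K/\lambda)^{1/3}T^{2/3})$ for intermediate rates and $\tO(K\sqrt T)$ near $\lambda=1$. Hidden linear dynamics without contexts appear in \citet{mussi} with additive rewards, and in \citet{choi} and \citet{hwang} with bilinear rewards. The last paper attains $\tO(\sqrt T)$ against the best action sequence. For linear bandits with a known memory map \citep{clerici,ann}, \citet{liu} show that memory costs only an additive term. Theorem~\ref{thm:product} shows that the cost becomes multiplicative when the long-term effects depend on contexts and must be learned.

Among contextual models, \citet{qin} consider rewards that are linear in a sparse set of past contexts, and \citet{tennenholtz} study episodic problems in which discounted past features drive a context. In \citet{listoltz} the hidden state evolves independently of the learner. We know of no earlier regret bound for contextual $\BDES$.

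Several of our tools are borrowed. The memoryless rate $\sqrt{KT\log N}$ is due to \citet{agarwal} and \citet{foster}. Optimistic epochs that discard their first rounds appear in \citet{clerici} and \citet{hwang}. Least-squares confidence sets follow \citet{russo}, and running a potential argument separately for each context follows \citet{xu}. Section~\ref{sec:slow} adapts the induction of \citet{simchi} and the log-barrier rule of \citet{fgmz}. Lemma~\ref{lem:turnpike} is a dissipation inequality of the kind used in economic control \citep{angeli}.

\section{Model \& Preliminaries}\label{sec:model}

There are $K\ge2$ arms, $T\ge4$ rounds and a finite context set, whose size appears in no bound. In round $t$ the learner sees an independent context $x_t\sim\calD$ and chooses an arm $a_t$. With $z_t=(x_t,a_t)$, the observed reward and the hidden state satisfy
\[
Y_t\sim\textsf{Bern}\big(F(z_t,q_t)\big),\qquad q_{t+1}=Aq_t+\lambda b(z_t).
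\]
A \emph{model} $M$ specifies $A$, $b$, $F$, $q_1$ and a set $Q\ni q_1$ that the update maps into itself. The set $Q$ lies in a finite-dimensional normed space and has diameter at most $1$. We require that $\|A\|\le1-\lambda$, that $\|b(z)-b(z')\|\le1$, and that each $F(z,\cdot):Q\to[0,1]$ is $1$-Lipschitz. The model has \emph{degree} $k$ if each $F(z,\cdot)$ is a polynomial of degree at most $k$. A \emph{product model} is the degree-one case
\[
Q=[0,1],\qquad q_1=1,\qquad A=1-\lambda,\qquad F(z,q)=r(z)q,\qquad r(z),b(z)\in[0,1].
\]

The learner knows $\lambda$ and a class $\calM$ of at most $N\ge2$ models that contains the true model $\Ms$. Until Section~\ref{sec:robust} it also knows $\calD$. Let $\OPT$ be the largest expected total reward of a policy that knows $\Ms$ and $\calD$ and sees the contexts as they arrive. Such a policy has no need to look at rewards. The regret is $\OPT-\E\sum_tY_t$. With a single context, this is the regret of \citet{khosravi}.

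A \emph{rule} $p$ assigns a distribution $p(\cdot\mid x)$ on arms to each context. Playing $p$ means using it independently in each round. The notation $\tO$ hides powers of $\log T$, and hidden factors may depend on $k$ and $\rho$.

\xhdr{Reading the model in the ads example.} A context is a query together with its $K$ candidate ads. The class $\calM$ is the platform's family of predictors for clickability and long-term quality. A vector state can record blindness to each format or fatigue with each topic. Degree $k>1$ lets these effects interact.

\subsection{Windows and Rank}

Throughout, we write
\[
\ell=\ln T,\quad m=\lceil2\ell/\lambda\rceil,\quad \beta=1+\ln(2NT^2),\quad B=1000\ell^2,\quad \omega_j=\lambda(1-\lambda)^{j-1}.
\]
Then $1\le m\lambda\le3\ell$, $(1-\lambda)^m\le T^{-2}$, $\sum_{j\ge1}\omega_j\le1$ and $\sum_{j\ge1}\omega_j^2\le\lambda$.

A \emph{window} is a sequence $w=(z_{-m},\dots,z_0)$. We also write it as $(\bx,\ba)$, separating contexts from arms. The window of round $t>m$ is $w_t=(z_{t-m},\dots,z_t)$. Let $f_M(w)$ be the mean reward of $z_0$ when $M$ starts at $q_1$ and receives $z_{-m},\dots,z_{-1}$. Put $\Delta_M=f_M-f_{\Ms}$. Unrolling the dynamics gives three facts.
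\begin{enumerate}
\item[(W1)] $|f_M(w_t)-F(z_t,q_t)|\le T^{-2}$, whatever the state $q_{t-m}\in Q$.
\item[(W2)] For $j\ge1$, changing $z_{-j}$ changes $f_M(w)$ by at most $\omega_j$.
\item[(W3)] In degree $k$, $f_M$ is a sum of terms that each depend on $z_0$ and at most $k$ other pairs.
\end{enumerate}

We say that $\calM$ has \emph{rank} $D$ with constant $\kappa\ge1$ if for each $\bx$ there is a space $\calV_\bx$ of functions of $\ba$, of dimension at most $D$, such that for all $M\in\calM$:
\begin{enumerate}
\item[(R1)] some $\Lambda\in\calV_\bx$ satisfies $|\Delta_M(\bx,\cdot)|\le|\Lambda|\le\kappa|\Delta_M(\bx,\cdot)|$ pointwise;
\item[(R2)] $\max_\ba\Delta_M(\bx,\ba)^2\le\kappa D\,\E_{\ba\sim\mathrm{unif}}\Delta_M(\bx,\ba)^2$.
\end{enumerate}

\begin{lemma}\label{lem:rank}
A class of degree $k$ has rank $D=K(Km)^k$ with $\kappa=1$. A class of positive product models has rank $D=2Km$ with $\kappa=\rho^{-4}$.
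\end{lemma}

The proofs of the lemmas in this section are in Appendix~\ref{app:model}. Our upper bounds involving $1/\lambda$ are trivial if $D>T$, so in their proofs we assume $K,m\le D\le T$.

\subsection{Least Squares on Overlapping Windows}

Cut time into \emph{blocks} of $m$ rounds. For a set $\calB$ of blocks other than the first, the loss of $M$ is the sum of $(f_M(w_t)-Y_t)^2$ over the rounds of $\calB$. The \emph{confidence set} $\calC(\calB)$ consists of the models whose loss is within $\beta$ of the minimum.

Let $S_i(M)$ be the sum of $\Delta_M(w_t)^2$ over block $i$. Let $\E_i$ and $\Pr_i$ condition on everything that happened before block $i-1$ began. Under this conditioning, all contexts in the windows of block $i$ are fresh.

\begin{lemma}\label{lem:ls}
Fix an increasing list of blocks that omits the first. With probability at least $1-2T^{-2}$, every prefix $\calB$ of the list satisfies $\Ms\in\calC(\calB)$ and
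\[
\sum_{i\in\calB}\E_i\min\{S_i(M),B\}\le12B\beta\qquad\text{for all }M\in\calC(\calB).
\]
\end{lemma}

Without the cap $B$, the same argument would give only $O(m\beta)$. The next lemma lets us remove the cap.

\begin{lemma}\label{lem:block}
Let $X_1,\dots,X_{2m}$ be i.i.d. Let $U$ be a function of $m+1$ variables with $|U|\le1$. Suppose that for each $j\ge1$, changing the variable $j$ places before the last changes $U$ by at most $2\omega_j$. Put $S=\sum_{t=m+1}^{2m}U(X_{t-m},\dots,X_t)^2$. With probability at least $1-T^{-2}$,
\[
S\le4\,\E S+105\ell^2\qquad\text{and}\qquad \E S\le4S+105\ell^2 .
\]
\end{lemma}

Write $\E_p$ for the expectation over a window produced by a rule $p$.

\begin{corollary}\label{cor:rule}
Play a rule $p$ for $n\ge2$ blocks, and form the confidence set from all but the first of them. With probability at least $1-2T^{-2}$, this set contains $\Ms$ and each of its members satisfies $\min\{1,m\,\E_p\Delta_M^2\}\le25B\beta/n$.
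\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:block} with $U=\Delta_M$, so that $\E S=m\,\E_p\Delta_M^2$. If $\E S\le210\ell^2$, then $S\le B$ except with probability $T^{-2}$. Otherwise $S\ge2$ with probability at least $1/2$. In both cases $\E\min\{S,B\}\ge\min\{1,\E S\}-1/T$. Now apply Lemma~\ref{lem:ls} to the $n-1\ge n/2$ blocks.
\end{proof}

\section{General State Algorithm}\label{sec:general}

This section proves the following bound. Together with Lemma~\ref{lem:rank}, it gives the upper bound of Theorem~\ref{thm:degree}.

\begin{theorem}\label{thm:general}
Let $\calM$ have rank $D$ with $\kappa=O(1)$, and put $P=m+\beta$. With all plans allowed and $L=m\lceil\sqrt{T/(DP)}\rceil$, Algorithm~\ref{alg:opt} has regret $\tO(\sqrt{DTP}+Dm\beta)$.
\end{theorem}

After a warm-up, the algorithm works in \emph{epochs} of $L+2m$ rounds, where $m$ divides $L$. All blocks of an epoch except the first and the last are \emph{data blocks}. A \emph{plan} is a randomized policy for one epoch that looks only at the contexts of that epoch. Numbering the rounds of the epoch from $1$, its value in model $M$ is
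\[
V_M(\pi)=\E_\pi\sum_{t=m+1}^{m+L}f_M(w_t).
\]

\begin{algorithm}[h]
\caption{Optimism after a warm-up}\label{alg:opt}
\DontPrintSemicolon
\textbf{Input.} A length $L$, and a set $\Pi_M$ of allowed plans for each $M\in\calM$.\;
Play uniformly for $\lceil50\kappa DB\beta\rceil$ blocks. Let $\calC_0$ be the confidence set of all but the first.\;
\For{epochs $e=1,2,\dots$}{
Call $M$ a \emph{candidate} if $M\in\calC_0\cap\calC(\text{data blocks of earlier epochs})$.\;
Choose a candidate $M_e$ and $\pi_e\in\Pi_{M_e}$ maximizing $V_{M_e}(\pi_e)$. (If there is none, use any model.)\;
Play $\pi_e$.\;
}
\end{algorithm}

\subsection{Bounding the Estimation Error}

Let $\Err$ be the expected sum of $|\Delta_{M_e}(w_t)|$ over the data rounds $t$ of all complete epochs $e$.

\begin{proposition}\label{prop:err}
However the candidate and the plan are chosen at the start of each epoch, $\Err=\tO(DL+\sqrt{DT\beta})$.
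\end{proposition}

\begin{proof}
Assume the conclusions of Corollary~\ref{cor:rule} for the warm-up and of Lemma~\ref{lem:ls} for the data blocks. Their failure contributes $O(1)$.

\emph{Step 1: removing the cap.} For $M\in\calC_0$, let $U_M(\bx)=\max_\ba|\Delta_M(\bx,\ba)|$. The corollary and (R2) give $m\,\E U_M^2\le1$. By (W2), $U_M$ satisfies the hypothesis of Lemma~\ref{lem:block}. It depends on the contexts alone, and it dominates $|\Delta_M|$. So under any policy $\Pr_i[S_i(M)>B]\le T^{-2}$, and hence $\E_iS_i(M)\le\E_i\min\{S_i(M),B\}+1/T$.

Define a random measure on windows by $\mu_e(w)=\sum_i\sum_{t\in\text{block }i}\Pr_i[w_t=w]$, where $i$ runs over the data blocks of epoch $e$. Its marginal on $\bx$ is $L\cdot\calD^{m+1}$. Since $M_e$ is fixed before its epoch begins, $\Err=\E\sum_e\int|\Delta_{M_e}|\,d\mu_e$. Since $M_e$ is a candidate, Lemma~\ref{lem:ls} now gives
\begin{equation}\label{eq:past}
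\sum_{e'<e}\int\Delta_{M_e}^2\,d\mu_{e'}\le13B\beta .
\end{equation}

\emph{Step 2: one potential for each context sequence.} Fix $\bx$. Choose evaluation points that maximize the absolute determinant of a basis of $\calV_\bx$, and take the Lagrange basis at these points. By Cramer's rule, this gives features $\phi(\ba)\in[-1,1]^D$ such that every $\Lambda\in\calV_\bx$ equals $\langle\theta,\phi\rangle$ with $\|\theta\|_\infty\le\|\Lambda\|_\infty$. Let $\theta_e$ represent the function that (R1) assigns to $M_e$. Put
\[
G_e=L\,\E_{\mu_e(\cdot\mid\bx)}[\phi\phi^\top],\qquad \Sigma_e=I/D+\sum_{e'<e}G_{e'},\qquad \chi_e=\min\{1,\mathrm{tr}(\Sigma_e^{-1}G_e)\}.
\]
We have $\det\Sigma_{e+1}\ge(1+\chi_e)\det\Sigma_e$ and $\mathrm{tr}\,\Sigma_e\le1+TD$. Therefore $\sum_e\chi_e\le J:=2D\ln(1+TD)$. Also,
\[
L\,\E_{\mu_e(\cdot\mid\bx)}|\Delta_{M_e}|\le L\chi_e+\|\theta_e\|_{\Sigma_e}\sqrt{L\chi_e}.
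\]
This is trivial when $\chi_e=1$, and follows from Cauchy--Schwarz otherwise. By (R1) and \eqref{eq:past}, $\E_\bx\|\theta_e\|^2_{\Sigma_e}\le\kappa^2(1+13B\beta)$. Average over $\bx$, sum over the at most $T/L$ epochs, and apply Cauchy--Schwarz again:
\[
\sum_e\int|\Delta_{M_e}|\,d\mu_e\le LJ+\kappa\sqrt{TJ(1+13B\beta)}.\qedhere
\]
\end{proof}

\subsection{From Estimation to Regret}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
A plan can imitate the optimal policy during any given epoch by first simulating the earlier contexts. By (W1), the optimal policy therefore earns at most $\max_\pi V_{\Ms}(\pi)+L/T^2$ in the data blocks of that epoch. Except with probability $4T^{-2}$, the true model is always a candidate, so this maximum is at most $V_{M_e}(\pi_e)$.

In the same blocks the learner earns at least $V_{\Ms}(\pi_e)-L/T^2$ in conditional expectation. The differences $V_{M_e}(\pi_e)-V_{\Ms}(\pi_e)$ sum to at most $\Err$ in expectation. Charging $1$ to every other round bounds the regret by
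\[
\tO(Dm\beta)+(L+2m)+2mT/L+\Err+O(1).
\]
Finally, $mT/L\le\sqrt{DTP}$ and $DL\le Dm+\sqrt{DTP}$.
\end{proof}

\section{\emph{Slow} State Evolution}\label{sec:slow}

In this section and the next, $\calM$ consists of product models. Let $\bar K=K$ if they are positive, and $\bar K=K^2$ otherwise.

\begin{theorem}\label{thm:slow}
(i) Regret $\tO(\sqrt{KT\log N})+\lambda T^2$ is attainable. (ii) Algorithm~\ref{alg:rank} has regret $\tO(\sqrt{\bar KT\log N/\lambda})+2\lambda T$, and it solves only $O(\log T)$ least-squares problems.
\end{theorem}

In part (ii), the first term dominates when $\lambda\le(\bar K\log N/T)^{1/3}$.

\begin{proof}[Proof of part (i)]
Take any realizable class of $N$ reward functions, with adaptively chosen contexts. SquareCB has expected regret $\tO(\sqrt{KT\log N})$ against the best arm of each round \citep{foster}. Treat $(z_1,\dots,z_{t-1},x_t)$ as the context. This bounds $\E\sum_tq_t(\max_ar(x_t,a)-r(z_t))$. It remains to note that $\OPT\le\E\sum_t\max_ar(x_t,a)$ and $q_t\ge1-\lambda T$.
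\end{proof}

\subsection{Relaxation: The Best Rule}

For a product model $M$ and a rule $p$, let $r(p)$ and $b(p)$ be the means of $r$ and $b$ under $p$. The long-run reward of $p$ is $g_M(p)=r(p)b(p)$. Fix a maximizer $p_M$, and write
\[
\bar r=r(p_M),\qquad \bar b=b(p_M),\qquad g_M=\bar r\bar b,\qquad \gap_M(p)=g_M-g_M(p).
\]
For the true model we write $g(p)$, $\gs$ and $\gap(p)$. If $g_M=0$, then $r$ or $b$ vanishes on all possible pairs, and no policy earns more than $1/\lambda$.

If $g_M>0$, normalize by $u=r/\bar r$, $v=b/\bar b$ and $y=q/\bar b$. Differentiating along the segment from $p_M$ to $p$ shows that
\begin{equation}\label{eq:tangent}
u(p)+v(p)\le2\qquad\text{for every rule }p.
\end{equation}
Along a run of any policy, let $u_t=u(z_t)$, $v_t=v(z_t)$ and $\delta_t=2-\E[u_t+v_t\mid\text{past}]$, where the past excludes $x_t$. Given the past, a policy is a rule, so $\delta_t\in[0,2]$.

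\begin{lemma}\label{lem:turnpike}
Suppose $g_M>0$, and start $M$ in state $\bar b$. Let $\Xi_t=g_M\E[(y_t-1)^2+\delta_ty_t]\ge0$. For every policy and every $n$,
\[
\E\sum_{t\le n}r(z_t)q_t\le n(g_M+2\lambda)-\sum_{t\le n}\Xi_t+\frac{\bar r}{\lambda}\big(\bar b-\E q_{n+1}\big).
\]
\end{lemma}

\begin{proof}
The update gives $(y_{t+1}^2-y_t^2)/(2\lambda)=y_t(v_t-y_t)+\frac\lambda2(v_t-y_t)^2$. Adding $u_ty_t$ and taking expectations,
\[
\E\Big[u_ty_t+\frac{y_{t+1}^2-y_t^2}{2\lambda}\Big]=1-\E\big[(y_t-1)^2+\delta_ty_t\big]+\frac\lambda2\E(v_t-y_t)^2 .
\]
Both $v_t$ and $y_t$ lie in $[0,1/\bar b]$ and have mean at most $2$. Hence $\E(v_t-y_t)^2\le4/\bar b$. Multiply by $g_M$, sum over $t$, and use $y_1=1$ and $1-y_{n+1}^2\le2(1-y_{n+1})$.
\end{proof}

Changing the initial state changes any total reward by at most $1/\lambda$. So in all cases
\begin{equation}\label{eq:opt}
\OPT\le T(\gs+2\lambda)+2/\lambda .
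\end{equation}

\subsection{Learning the Best Rule}

Let $\Gamma(p,p')=\E_x\sum_ap(a\mid x)/p'(a\mid x)$. It measures how well data from $p'$ cover $p$.

\begin{lemma}\label{lem:design}
For every product model $M$ and $\gamma>0$ there is a rule $p'$ with $\gap_M(p')\le2K/\gamma$ and $\Gamma(p,p')\le K+\gamma\,\gap_M(p)$ for all rules $p$.
\end{lemma}

\begin{proof}
If $g_M=0$, take the uniform rule. Otherwise, for $\theta>0$, define a score and a rule by
\begin{equation}\label{eq:barrier}
s=\tfrac12\sqrt{g_M}\,(\theta r+b/\theta),\qquad p'(a\mid x)=\frac1{\nu(x)-\gamma s(x,a)},
\end{equation}
where $\nu(x)>\gamma\max_as(x,a)$ makes the probabilities sum to one. Then $\Gamma(p,p')=\E\nu-\gamma s(p)$ and $\Gamma(p',p')=K$, so
\begin{equation}\label{eq:cover}
0\le\Gamma(p,p')=K+\gamma\big(s(p')-s(p)\big).
\end{equation}
In particular $s(p')\ge s(p_M)-K/\gamma$. Hence $r(p')$ stays away from zero as $\theta\to\infty$, and $b(p')$ does so as $\theta\to0$. By continuity, some $\theta$ satisfies $\theta r(p')=b(p')/\theta$. For this $\theta$, the AM--GM inequality gives
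\[
s(p')=\sqrt{g_M\,g_M(p')}\le g_M-\tfrac12\gap_M(p'),\qquad s(p)\ge\sqrt{g_M\,g_M(p)}\ge g_M(p).
\]
Substituting these in \eqref{eq:cover} proves the second claim, and taking $p=p_M$ proves the first.
\end{proof}

Set $\eta_j=\sqrt{200B\beta2^{-j}}$. For a positive class, multiply $\eta_j$ by $3\rho^{-4}/\sqrt K$.

\begin{algorithm}[h]
\caption{Ranking by long-term value}\label{alg:rank}
\DontPrintSemicolon
Let $p_1$ be the uniform rule.\;
\For{phases $j=1,2,\dots$}{
Play $p_j$ for $2^j$ blocks. Let $M_j$ minimize the loss on all but the first of them.\;
Let $p_{j+1}$ be the rule of Lemma~\ref{lem:design} for $M_j$ and $\gamma=1/(6\eta_{j+1})$.\;
}
\end{algorithm}

\begin{lemma}\label{lem:est}
After a complete phase $j$, with probability at least $1-2T^{-2}$, every rule $p$ satisfies $|g_{M_j}(p)-g(p)|\le(K+\Gamma(p,p_j))\eta_j$.
\end{lemma}

\begin{proof}
Let $\hat r,\hat b$ be the functions of $M_j$, and put $h(z,z')=\hat r(z)\hat b(z')-r(z)b(z')$. Norms below are $L^2$ norms under independent draws from $p_j$. Up to $T^{-2}$, we have $\Delta_{M_j}(w)=\sum_{i\le m}\omega_ih(z_0,z_{-i})$. Given $z_0$, the values $h(z_0,z_{-i})$ are i.i.d., so the cross terms have nonnegative mean. The second moment of the sum is therefore at least $\|h\|^2\sum_{i\le m}\omega_i^2\ge\lambda\|h\|^2/3$. Since $\|h\|\le1$, Corollary~\ref{cor:rule} gives
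\[
\|h\|^2\le6\min\{1,m\,\E_{p_j}\Delta_{M_j}^2\}+6T^{-3}\le200B\beta2^{-j}.
\]
For any rules $p,p'$, Cauchy--Schwarz gives $|\hat r(p)\hat b(p')-r(p)b(p')|\le\|p/p_j\|\,\|p'/p_j\|\,\|h\|$. Here $1\le\|p/p_j\|^2\le\Gamma:=\Gamma(p,p_j)$. Taking $p'=p$ settles the general case.

For a positive class, write
\[
g(p)=\frac{[r(p)b(p_j)]\,[r(p_j)b(p)]}{[r(p_j)b(p_j)]},
\]
and do the same for $M_j$. Each bracket lies in $[\rho^2,1]$ and has error at most $\sqrt\Gamma\|h\|$. On $[\rho^2,1]^3$, the partial derivatives of the quotient are bounded by $\rho^{-4}$. So the total error is at most $3\rho^{-4}\sqrt\Gamma\|h\|$, and $\sqrt\Gamma\le(K+\Gamma)/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(ii)]
Assume that Lemma~\ref{lem:est} holds in all complete phases. We show by induction that
\[
|g_{M_j}(p)-g(p)|\le\tfrac14\gap(p)+4K\eta_j\qquad\text{for all }p.
\]
For $j=1$, use $\Gamma(p,p_1)=K$. The claim for $j$ implies $|g_{M_j}-\gs|\le4K\eta_j$. Since $8\eta_j\le12\eta_{j+1}$, it follows that
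\[
|\gap_{M_j}(p)-\gap(p)|\le\tfrac14\gap(p)+12K\eta_{j+1}.
\]
Lemma~\ref{lem:design} now gives $\gap(p_{j+1})\le32K\eta_{j+1}$ and
\[
(K+\Gamma(p,p_{j+1}))\eta_{j+1}\le2K\eta_{j+1}+\tfrac16\big(\tfrac54\gap(p)+12K\eta_{j+1}\big),
\]
which proves the claim for $j+1$.

From any state, $n$ rounds of a rule $p$ earn at least $ng(p)-1/\lambda$ in expectation. Every phase $j\ge2$ that starts has $2^jm\le2T$. By \eqref{eq:opt}, the regret is at most
\[
2\lambda T+\tO(m)+\sum_{j\ge2}32K\eta_j2^jm=2\lambda T+\tO\big(\sqrt{\bar KmT\beta}\big).\qedhere
\]
\end{proof}

\section{\emph{Fast} State Evolution}\label{sec:fast}

When $\lambda\ge(\bar K\log N/T)^{1/3}$, the term $\lambda T$ is too large and we must compete with feedback policies. In this range the first term of the next bound dominates. Theorems~\ref{thm:slow} and~\ref{thm:fast} therefore give the upper bounds of Theorem~\ref{thm:product} for all $\lambda$.

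Call a plan \emph{anchored at $M$} if it plays $p_M$ in its first two and last two blocks, and in the remaining $H=L-2m$ rounds follows a policy that ignores the first two blocks.

\begin{theorem}\label{thm:fast}
Run Algorithm~\ref{alg:opt} with $\Pi_M$ the set of plans anchored at $M$ and with $L=m\max\{3,\lceil\sqrt{T/D}/m\rceil\}$. Its regret is $\tO(\sqrt{\bar KT\log N/\lambda}+\bar K\log N/\lambda^2)$.
\end{theorem}

We may assume $T\ge100m^2$, since otherwise the bound is trivial. Then $3m\le L\le2\sqrt T$, which is all that the lemmas below use about $L$. The first says that anchoring costs only $O(\ell)$ per epoch. Its proof is in Appendix~\ref{app:fast}.

\begin{lemma}\label{lem:anchor}
Some plan $\pi$ anchored at $\Ms$ has $V_{\Ms}(\pi)\ge L\cdot\OPT/T-O(\ell)$.
\end{lemma}

\begin{lemma}\label{lem:goodanchor}
If $\Ms$ is a candidate in epoch $e$, then $g_{M_e}\ge\gs-5\lambda$.
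\end{lemma}

\begin{proof}
Playing $p_{\Ms}$ throughout is an anchored plan, so $V_{M_e}(\pi_e)\ge L\gs-L/T^2$. If $g_{M_e}=0$, this value is at most $L/T^2$ and we are done. Otherwise apply Lemma~\ref{lem:turnpike} in model $M_e$ to the first $L+m$ rounds of $\pi_e$. The first block earns $mg_{M_e}$. These rounds end with a block of $p_{M_e}$, so the final state has mean within $T^{-2}$ of $\bar b$. Hence $V_{M_e}(\pi_e)\le Lg_{M_e}+2\lambda(L+m)+2L/T^2$. Compare the two bounds.
\end{proof}

The last lemma says that the costs of moving between nearly optimal rules almost cancel.

\begin{lemma}\label{lem:telescope}
If $\gs>0$, then any rules $p_1,\dots,p_n$ satisfy, in the true model,
\[
\sum_{e=2}^nr(p_e)\big(b(p_e)-b(p_{e-1})\big)\le2+4\sum_{e=2}^n\gap(p_e).
\]
\end{lemma}

\begin{proof}
Let $u_e=u(p_e)$, $v_e=v(p_e)$ and $\delta_e=2-u_e-v_e$. By \eqref{eq:tangent}, $v_e\in[0,2]$ and
\[
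0\le\delta_e\le2-2\sqrt{u_ev_e}\le2(1-u_ev_e)=2\,\gap(p_e)/\gs .
\]
The function $\Psi(v)=2v-v^2/2$ is concave and maps $[0,2]$ into $[0,2]$. Since $u_e=\Psi'(v_e)-\delta_e$, we get $u_e(v_e-v_{e-1})\le\Psi(v_e)-\Psi(v_{e-1})+2\delta_e$. Sum over $e$ and multiply by $\gs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Assume $\gs>0$, since otherwise $\OPT\le1/\lambda$. We compare the reward of each round with $\OPT/T$. Errors of order $T^{-2}$ per round, and the event that $\Ms$ stops being a candidate, contribute $O(1)$ in total and are omitted. Let $p_e=p_{M_e}$.

\emph{Data blocks.} By Lemma~\ref{lem:anchor} and optimism, their total regret is at most $O(\ell T/L)+\Err$.

\emph{First and last blocks.} The last block of epoch $e$ earns $mg(p_e)$. For the first block, note that $p_e$ is determined before the last block of epoch $e-1$ is played, because that block supplies no data. Given $p_e$ and $p_{e-1}$, epoch $e\ge2$ therefore starts in a state of mean $b(p_{e-1})$. Its first block earns
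\[
mg(p_e)-\tau\,r(p_e)\big(b(p_e)-b(p_{e-1})\big),\qquad \tau=\sum_{j=0}^{m-1}(1-\lambda)^j\le m .
\]
By \eqref{eq:opt}, $\OPT/T\le\gs+4\lambda$. Lemma~\ref{lem:telescope} then bounds the total regret of these blocks by
\[
O(m+\ell T/L)+6m\,\E\sum_e\gap(p_e).
\]
By Lemma~\ref{lem:goodanchor}, $m\,\gap(p_e)\le15\ell+m(g_{M_e}(p_e)-g(p_e))$. The last term is the conditional mean of $\sum_t\Delta_{M_e}(w_t)$ over the second block of the epoch, which is a data block. Thus $m\,\E\sum_e\gap(p_e)\le15\ell T/L+\Err$.

Adding the warm-up and the incomplete epoch, the regret is at most $\tO(Dm\beta+L+T/L)+7\,\Err$. By Proposition~\ref{prop:err}, this is $\tO(\sqrt{DT\beta}+Dm\beta)$. Finally, $D=\tO(\bar K/\lambda)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
The lower bounds of Theorems~\ref{thm:product} and~\ref{thm:degree} hold even when $\calD$ is known. Moreover, if $4/\lambda\le T\le\exp(1/(32\lambda))$, then regret $\Omega(T)$ is unavoidable on some class with two arms, a scalar state, piecewise linear rewards and $\log N=O(1/\lambda)$.
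\end{theorem}

Each candidate model will read its own coordinate of the context. One arm carries only $\ln K$ nats of information about the context, so it is nearly independent of almost every coordinate. Until the learner finds the right coordinate, the state is driven by noise.

Let $x=(x^1,\dots,x^N)$ have independent coordinates, each uniform on $[K]\times\{\pm1\}\times[k]$. If $x^i=(\alpha,\sigma,c)$, put $\xi^i(x,a)=\sigma\mathbf 1\{a=\alpha\}\mathbf e_c\in\mathbb R^k$. Write $\xi^i_t=\xi^i(z_t)$. For a fixed arm, the law $\nu$ of $\xi^i$ does not depend on that arm. The \emph{informed policy} for $i$ plays $\alpha$ when $\sigma=+1$, and another arm otherwise.

\begin{lemma}\label{lem:lower}
Let $\gamma,\mu\in(0,1]$ and $\eps_0\in(0,1/8]$. Suppose that for each $\eps\in(0,\eps_0]$ there are models $M_1,\dots,M_N$ in which the mean reward of round $t$ is $c_t+\eps\psi_t(\xi^i_1,\dots,\xi^i_t)$, with constants $c_t\in[1/4,1/2]$ and $|\psi_t|\le1$. Suppose also that:
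\begin{enumerate}
\item[(a)] changing one argument $\xi_s$ changes $(\psi_t)_{t\le T}$ by at most $3$ in $\ell_1$ norm;
\item[(b)] for i.i.d.\ arguments of law $\nu$, we have $\E\psi_t=0$ and $\E\psi_t^2\le\mu$;
\item[(c)] the informed policy has $\E\sum_t\psi_t\ge\gamma T$.
\end{enumerate}
If $N\ge C_\gamma(\ln K)^2\mu^{-4}$, then for a suitable $\eps$ every algorithm has regret $\Omega_\gamma(\min\{\eps_0T,\sqrt{T\ln N/\mu}\})$ on some $M_i$.
\end{lemma}

\begin{proof}
We bound the average regret over $i$, so we may assume that the algorithm is deterministic. Given the history before round $t$, let $d_t(i)$ be the total variation distance between $\nu$ and the law of $\xi^i_t$. The coordinates of $x_t$ are independent, so $\sum_iI(a_t;x^i_t)\le I(a_t;x_t)\le\ln K$. Pinsker's inequality gives $\frac1N\sum_id_t(i)\le\sqrt{\ln K/N}$.

Put $\eta=\gamma\mu/12$. Let $\tau_i$ be the first $t$ with $\sum_{s\le t}d_s(i)>\eta T$, or $T+1$ if there is none. The event $\{t<\tau_i\}$ is decided before round $t$. On every history, the fraction of indices with $\tau_i\le T$ is at most $\sqrt{\ln K/N}/\eta\le N^{-1/4}$.

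Under $M_i$, couple each $\xi^i_t$ optimally, given the past, with a variable $\tilde\xi_t$ of law $\nu$. The $\tilde\xi_t$ are i.i.d., and the expected number of disagreements before $\tau_i$ is at most $\eta T$. Write $\tilde\psi_t=\psi_t(\tilde\xi_1,\dots,\tilde\xi_t)$. By (a) and (b),
\begin{equation}\label{eq:couple}
\E\sum_{t<\tau_i}|\psi_t-\tilde\psi_t|\le3\eta T,\qquad \E\sum_{t<\tau_i}\psi_t^2\le\mu T+6\eta T\le2\mu T .
\end{equation}

Compare $M_i$ with the environment whose mean rewards are $c_t$. Round $t$ contributes at most $6\eps^2\psi_t^2$ to the KL divergence. So the divergence between the histories before $\tau_i$ is at most $12\eps^2\mu T$. Draw $i$ uniformly, and let $p$ be the probability of $\{\tau_i\le T\}$ under $M_i$. In the comparison environment this probability is at most $N^{-1/4}$. Data processing gives
\[
\tfrac14p\ln N-\ln2\le12\eps^2\mu T .
\]
Take $\eps=\min\{\eps_0,\sqrt{\gamma\ln N/(768\mu T)}\}$. For large $C_\gamma$ this yields $p\le\gamma/8$. By (b) and \eqref{eq:couple}, the algorithm has $\E\sum_t\psi_t\le3\eta T+2Tp\le\gamma T/2$. By (c), its average regret is at least $\eps\gamma T/2$.
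\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s_t=\sum_{j=1}^{t-1}\omega_j\xi_{t-j}$. We apply Lemma~\ref{lem:lower} four times, with $k=1$ unless stated otherwise. In each case, (a) follows by summing the weights $\omega_j$, and $\E\psi_t=0$ follows from the symmetry of the signs.

\emph{Unknown immediate values.} Take $b\equiv1$ and $r=\frac12+\eps\xi^i$. Then $\psi_t=\xi_t$, $\mu=1/K$ and $\gamma=1/2$. The regret is $\Omega(\min\{T,\sqrt{KT\log N}\})$.

\emph{Unknown end states.} For $\lambda>0$, let $h=\min\{1,\lambda T\}$ and $\eps_0=h/8$. Take $r\equiv\frac12$ and $b=\frac12+2\eps\xi^i/h$. Then $c_t=\frac14+\frac14(1-\lambda)^{t-1}$ and $\psi_t=s_t/h$. We have $\sum_{j<T}\omega_j\le h$, and we may take $\mu=\max\{\lambda,1/T\}/K$. The informed policy has $\E s_t=\frac12(1-(1-\lambda)^{t-1})\ge h/6$ for $t\ge T/2+1$, so $\gamma=1/18$ works. The regret is $\Omega(\min\{T,\sqrt{KT\log N/\lambda}\})$ if $\lambda\ge1/T$, and $\Omega(\lambda T^2)$ otherwise. Both classes so far are positive, and together they prove the lower bound of Theorem~\ref{thm:product}.

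\emph{Degree $k$.} Let $Q$ be the $\ell_1$ ball of radius $1/2$ in $\mathbb R^k$. Take $q_1=0$, $A=(1-\lambda)I$ and $b=\xi^i/2$, so that $2q_t=s_t$. Let $F(z,q)=\frac12+\eps\|\xi^i(z)\|_1\prod_{c\le k}2q^{(c)}$, where $q^{(c)}$ is coordinate $c$. Each round feeds at most one coordinate. So, with sums over distinct lags $j_1,\dots,j_k<t$,
\[
\E_\nu\psi_t^2=\frac{1}{K(Kk)^k}\sum\prod_c\omega_{j_c}^2\le\frac1d,\qquad \E_{\rm informed}\,\psi_t=\frac1{2(2k)^k}\sum\prod_c\omega_{j_c}.
\]
Let $n=\lceil1/\lambda\rceil$. For $\lambda\le1/2$, each interval of lags $((c-1)n,cn]$ with $c\le k$ has total weight at least $16^{-k}/2$. The second expectation is thus $\Omega_k(1)$ for $t>kn$, and $kn\le T/2$. Lemma~\ref{lem:lower} with $\mu=1/d$ proves the lower bound of Theorem~\ref{thm:degree}.

\emph{Piecewise linear rewards.} Keep these dynamics with $k=1$ and $K=2$. Let $F=\frac12+\eps\varphi(2q)$, where $\varphi(s)=\mathrm{sign}(s)\max\{|s|-\frac14,0\}$. Hoeffding's inequality allows $\mu=2\exp(-1/(32\lambda))\le2/T$. The informed policy has $\E\sum_t\psi_t\ge\frac12(T-1/\lambda)-T/4\ge T/8$. So the regret is $\Omega(T)$ with $N=O(\mu^{-4})$.
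\end{proof}

\section{Robustness}\label{sec:robust}

So far the learner has known both $\calD$ and $\lambda$. It can do without the first but not the second. The proofs are in Appendix~\ref{app:robust}.

\subsection{Unknown Context Distribution}

\begin{theorem}\label{thm:unknownD}
The bounds of Theorems~\ref{thm:general}, \ref{thm:slow} and~\ref{thm:fast} are attainable without knowledge of $\calD$. The same therefore holds for the upper bounds of Theorems~\ref{thm:product} and~\ref{thm:degree}.
\end{theorem}

The algorithms plan with the empirical distribution of past contexts. For a scalar state, uniform convergence controls the error. In general we use the fact that dynamic programming is stable under a change of one sample.

\subsection{Unknown $\lambda$}

\begin{proposition}\label{prop:unknownlambda}
There is a constant $c>0$ with the following property. Let $\lambda\ge4/T$ and $1\le R\le c\sqrt{T/\lambda}$. There are positive product models with three arms, $M_0$ of rate $1$ and $M_1,\dots,M_{T^2}$ of rate $\lambda$, such that every algorithm with regret at most $R$ on $M_0$ has regret $\Omega(T\min\{\sqrt\lambda,1/(\lambda R)\})$ on some $M_i$.
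\end{proposition}

For example, take $\lambda=T^{-1/3}$. A learner who is told the rate can attain $\tO(\sqrt T)$ at rate $1$ and $\tO(T^{2/3})$ at rate $\lambda$. A learner who is not told, and who keeps the first guarantee, suffers $\widetilde\Omega(T^{5/6})$ at rate $\lambda$.

\section{Discussion}

With contexts, the cost of long-term effects depends on the degree of the reward in the state. Each degree multiplies the sample complexity by $K/\lambda$, whatever the dimension.

Three questions remain. First, a factor $\sqrt K$ separates our bounds for product models whose parameters may approach zero. Second, Theorem~\ref{thm:degree} leaves a gap for small classes and short horizons. Our way of closing it for product models relies on \eqref{eq:tangent}, for which we have no general analogue. Third, Algorithm~\ref{alg:rank} accesses the class only through least squares, while Algorithm~\ref{alg:opt} searches the whole class. We do not know whether a regression oracle suffices for every $\lambda$.

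\appendix

\section{Appendix for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Suppose a space $\calV$ of functions of $\ba$ is invariant under relabeling the arms separately in each coordinate. Let $(\phi_i)$ be an orthonormal basis under the uniform measure. The sum $\sum_i\phi_i(\ba)^2$ does not depend on the basis, so it is constant in $\ba$ and equals $\dim\calV$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sup}
\max\Lambda^2\le\dim\calV\cdot\E\Lambda^2\qquad\text{for all }\Lambda\in\calV.
\end{equation}

For degree $k$, let $\calV_\bx$ be the span of the functions of $a_0$ and at most $k$ other arms. It is invariant, and it contains $\Delta_M(\bx,\cdot)$ by (W3). Its dimension is $K\sum_{j\le k}\binom mj(K-1)^j\le K(Km)^k$.

For positive product models, fix $\bx$. Then $f_M=r(a_0)q$ and $f_{\Ms}=r^\star(a_0)q^\star$, with all four factors in $[\rho,1]$. The functions $q$ and $q^\star$ lie in the invariant space $\mathcal W$ spanned by functions of one past arm, and $\dim\mathcal W\le Km$. Put $\psi=r^\star/r$ and $\Lambda=\Delta_M/r=q-\psi(a_0)q^\star$. This lies in $\mathcal W+q^\star\cdot\{\text{functions of }a_0\}$, which proves (R1).

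Next, write $\Lambda=\Lambda'-(\psi-\E\psi)q^\star$ with $\Lambda'\in\mathcal W$. Independence of the arms gives $\E\Lambda^2\ge\E(\Lambda')^2+\rho^2\,\mathrm{Var}\,\psi$. By \eqref{eq:sup},
\[
\max\Delta_M^2\le\max\Lambda^2\le2Km\,\E(\Lambda')^2+2K\,\mathrm{Var}\,\psi\le D\rho^{-2}\E\Lambda^2\le D\rho^{-4}\E\Delta_M^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Fix $M$, and write $\Delta_t=\Delta_M(w_t)$ and $\zeta_t=Y_t-F(z_t,q_t)$. By Hoeffding's lemma, $\exp(\sum_t(2\Delta_t\zeta_t-\Delta_t^2/2))$ is a supermartingale. Apply Ville's inequality, a union bound and (W1). With probability at least $1-T^{-2}$, for all $M$ and all prefixes,
\[
\mathrm{loss}(M)-\mathrm{loss}(\Ms)=\sum_t\Delta_t^2-2\sum_t\Delta_t\big(Y_t-f_{\Ms}(w_t)\big)\ge\tfrac12\sum_t\Delta_t^2-\beta .
\]
Hence $\Ms\in\calC(\calB)$, and each member of $\calC(\calB)$ has $\sum_{i\in\calB}S_i(M)\le4\beta$.

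Let $Z_i=\min\{S_i(M),B\}/B\in[0,1]$. Then $\E_ie^{-Z_i}\le\exp(-\E_iZ_i/2)$. Along the blocks of one parity, $\exp(\sum_i(\E_iZ_i/2-Z_i))$ is therefore a supermartingale. With probability at least $1-T^{-2}$, for all $M$, both parities and all prefixes, $\sum_i\E_iZ_i\le2\sum_iZ_i+2\beta$. Adding the two parities and multiplying by $B$ gives the bound $8\beta+4B\beta\le12B\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $U_t=U(X_{t-m},\dots,X_t)$, $\bar U_t=\E[U_t\mid X_t]$ and $\bar S=\sum_t\bar U_t^2$. Since $\sum_j(2\omega_j)^2\le4\lambda$, the Efron--Stein and McDiarmid inequalities give
\[
\E(U_t-\bar U_t)^2\le\lambda,\qquad \Pr[(U_t-\bar U_t)^2>8\lambda\ell]\le2T^{-4}.
\]
The first bound gives $\E\bar S\le\E S\le\E\bar S+3\ell$. The second shows that $S\le2\bar S+48\ell^2$ and $\bar S\le2S+48\ell^2$, except with probability $2T^{-3}$.

The sum $\bar S$ has i.i.d.\ terms in $[0,1]$. By Chernoff's bound, $\bar S\le2\E\bar S+3\ell$ and $\E\bar S\le2\bar S+6\ell$, except with probability $2T^{-3}$. Combining these inequalities proves both claims.
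\end{proof}

\section{Appendix for Section~\ref{sec:fast}}\label{app:fast}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
If $\gs=0$, then $L\cdot\OPT/T\le1$ and there is nothing to prove. Otherwise, let $\pi'$ be an optimal policy for $T$ rounds from the state $\bar b$, and let $\OPT'$ be its value. Then $\OPT'\ge\OPT-1/\lambda$ and $\OPT'\ge T\gs$. Since $1/\lambda\le\lambda T$, Lemma~\ref{lem:turnpike} gives
\begin{equation}\label{eq:near}
\sum_{t\le T}\Xi_t\le3\lambda T,\qquad \OPT'\le T(\gs+3\lambda).
\end{equation}

The variables below refer to a run of $\pi'$. Let $\zeta_t=y_t-1$, so that $\zeta_t\ge-1$ and $\gs|\zeta_t|\le1$. Draw $s$ uniformly from $\{1,\dots,T-H\}$. Considering $y_t\ge1/2$ and $y_t<1/2$ separately shows that $\delta_t\le2\delta_ty_t+8\zeta_t^2$. Since $H\le T/2$, \eqref{eq:near} and Cauchy--Schwarz give, for $0\le j\le H$,
\begin{equation}\label{eq:moments}
\gs\,\E|\zeta_s\zeta_{s+j}|\le6\lambda,\qquad \gs\,\E\delta_{s+j}\le48\lambda .
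\end{equation}

Our plan simulates $s-1$ rounds of $\pi'$ on fictitious contexts. It then continues that run on the real contexts of the $H$ middle rounds. By (W1), we may evaluate the plan as if the epoch began in state $\bar b$. The state at the start of the middle part then has mean $\bar b$ and is independent of the later pairs. Rewards are linear in the state, so we may replace it by $\bar b$. After $j$ middle rounds, the normalized state is then $y_{s+j}-(1-\lambda)^j\zeta_s$.

Add up the block before the middle part, the middle part, and the block after it. Using $(1-\lambda)^H\le(1-\lambda)^m\le T^{-2}$, the value of the plan is, up to $O(1)$,
\[
2m\gs+\E\sum_{j=0}^{H-1}r(z_{s+j})q_{s+j}+\frac{\gs}{\lambda}\E[\zeta_{s+H}-\zeta_s]+\gs\,\E\Big[\zeta_s\sum_{j=0}^{H-1}(1-\lambda)^j(1-u_{s+j})\Big].
\]
By \eqref{eq:near}, the first term is at least $2m\OPT'/T-18\ell$. Every round in $[H,T-H]$ is covered by $H$ values of $s$, so the second term is at least $H\OPT'/T-2H^2/T\ge H\OPT'/T-8$. The laws of $s$ and $s+H$ are within $2H/T$ in total variation, so the third term is $O(Hm/T)=O(1)$.

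In the fourth term, conditioning on the past replaces $1-u_t$ by $(v_t-1)+\delta_t$. By \eqref{eq:moments} and $\zeta_s\ge-1$, the part with $\delta$ is at least $-48$. For the other part, the update gives $v_t-1=(\zeta_{t+1}-(1-\lambda)\zeta_t)/\lambda$. Hence
\[
\sum_{j=0}^{H-1}(1-\lambda)^j(v_{s+j}-1)=\frac1\lambda\sum_{j=0}^Hc_j\zeta_{s+j},
\]
where $c_0=-(1-\lambda)$, $c_H=(1-\lambda)^{H-1}$, and $c_j=(1-\lambda)^{j-1}-(1-\lambda)^{j+1}$ otherwise. Since $\sum_j|c_j|\le3$, this part is at least $-18$ by \eqref{eq:moments}.

The value is therefore at least $L\cdot\OPT'/T-O(\ell)\ge L\cdot\OPT/T-O(\ell)$.
\end{proof}

\section{Appendix for Section~\ref{sec:robust}}\label{app:robust}

\subsection{Unknown Context Distribution}

This subsection proves Theorem~\ref{thm:unknownD}. SquareCB does not use $\calD$. For Algorithm~\ref{alg:opt}, cut time into stages of lengths $1,1,2,4,\dots$ and restart in each stage. Apart from the first, a stage of length $n$ follows $n$ earlier contexts. Let $\hD$ be their empirical distribution, and let hats denote quantities computed under $\hD$.

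We use $n$ in place of $T$ when choosing $L$, and keep $m,\beta,B$ unchanged. Proposition~\ref{prop:err} allows any choice of plans, so it gives $\Err=\tO(DL+\sqrt{Dn\beta})$ within the stage. There are $O(\log T)$ stages, so it suffices to bound the planning error in one of them.

\xhdr{General states (Theorem~\ref{thm:general}).} We use the following result of \citet{bkz}. Suppose a function with values in $[0,2]$ is computed from $n$ i.i.d.\ samples, and replacing one sample changes it by at most $\gamma$ in sup norm. Then with probability at least $1-\delta$, its empirical and true means differ by $O(\gamma\log n\log(1/\delta)+\sqrt{\log(1/\delta)/n})$.

Let $s$ denote the last $m$ pairs of the epoch, padded at the start with a fixed pair. Let $s'$ be its update by $(x,a)$. For each $M$, put $\widehat V_{m+L+1}=0$ and
\[
\widehat Q_t(s,x)=\max_a\big\{\mathbf 1\{t>m\}f_M(s,(x,a))+\widehat V_{t+1}(s')\big\},\qquad \widehat V_t(s)=\E_{x\sim\hD}\widehat Q_t(s,x).
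\]
The algorithm chooses the candidate with the largest $\widehat V_1$ and plays the maximizing arms.

By (W2) and induction, changing the latest pair in $s'$ changes $\widehat V_{t+1}(s')$ by at most $\sum_j\omega_j\le1$. So $\widehat Q_t(s,\cdot)$ has range at most $2$. By a second induction, replacing one sample changes every $\widehat V_t$ by at most $2(m+L)/n$. The cited result thus applies to $\widehat Q_t(s,\cdot)-\min_x\widehat Q_t(s,x)$ with $\gamma=8L/n$. Define
\[
Z=\sum_{t\le m+L}\E_{\bx}\max_{M,\ba}\big|(\E_{x\sim\calD}-\E_{x\sim\hD})\,\widehat Q_t((\bx,\ba),x)\big|,
\]
where $\bx$ lists the contexts in $s$ at step $t$. Their law depends on neither the sample nor the plan. A union bound over the $NK^m$ choices of $(M,\ba)$ gives $\E Z=\tO(L^2P/n+L\sqrt{P/n})$.

Telescoping $\widehat V_t$ along a run shows that $V_M(\pi)\le\widehat V_1+Z$ for every plan, and $V_M(\pi)\ge\widehat V_1-Z$ for the maximizing plan. So optimism fails by at most $2Z$ per epoch. The added regret in the stage is $\tO(LP+\sqrt{nP})$. Since $m\le D$, this is $\tO(Dm\beta+\sqrt{DnP})$, as required.

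\xhdr{Uniform convergence for product models.} For $\theta\in(0,1)$, let $p^{\theta,+}$ and $p^{\theta,-}$ maximize $\theta r+(1-\theta)b$ in every context, breaking ties towards larger and smaller $r$ respectively. Under any context distribution, we may take $p_M$ to be a mixture of these two rules for one $\theta$. This follows from \eqref{eq:tangent} if $g_M>0$, and every rule is optimal if $g_M=0$.

For each model, consider three families of functions of $x$:
\begin{enumerate}
\item[(i)] the values of $r$ and of $b$ under the rules $p^{\theta,\pm}$;
\item[(ii)] the means of $r$ and of $b$, given $x$, under the rule in \eqref{eq:barrier} with $\gamma\le T$ and score $\alpha_1r+\alpha_2b$, where $\alpha\in[0,1]^2$;
\item[(iii)] $\max_a\{q\,r(x,a)+\varphi(b(x,a))\}$, where $q\in[0,1]$ and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$.
\end{enumerate}
Family (i) consists of two pointwise ordered chains, each of pseudo-dimension at most one. Family (ii) is $\mathrm{poly}(T)$-Lipschitz in its three parameters. Family (iii) has sup-norm entropy $O(1/\delta)$ at scale $\delta$. Apply Dudley's entropy bound, McDiarmid's inequality and a union bound over $\calM$. With probability at least $1-T^{-2}$, all these functions have means under $\calD$ and $\hD$ that differ by at most $\eps=O(\sqrt{\beta/n})$. By (i), also $|\hat g_M-g_M|\le2\eps$.

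\xhdr{Slow evolution (Theorem~\ref{thm:slow}).} Here no restarts are needed. Build $p_{j+1}$ under the empirical distribution of the $n=2^jm$ contexts of phase $j$. Then $\gamma\le T$ and $\gamma\eps=O(\sqrt K)$.

If $\hat g_M\le4K/\gamma$, use the uniform rule. It has $\Gamma(p,p')=K$ and $\gap_M(p')\le4K/\gamma+2\eps$. Otherwise, the rule $p'$ of Lemma~\ref{lem:design} has $\hat g_M(p')\ge\hat g_M/2$. The equation defining $\theta$ then shows that both coefficients of its score are at most $1$. By (ii), under $\calD$ we have
\[
\gap_M(p')\le2K/\gamma+O(\eps),\qquad s(p')\le g_M+O(\eps),\qquad s(p)\ge\sqrt{\hat g_M\,g_M(p)}\ge g_M(p)-O(\eps).
\]
Identity \eqref{eq:cover} holds in each context, and hence under $\calD$. So in both cases Lemma~\ref{lem:design} holds with $K$ replaced by a constant multiple of $K$. The induction in Section~\ref{sec:slow} is unchanged when $K$ is replaced by this larger number.

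\xhdr{Fast evolution (Theorem~\ref{thm:fast}).} Anchor the plans of $M$ at $\hat p_M$. Under $\hD$, backward induction on the scalar state gives the best middle policy, up to an error $O(L/T^2)$. This induction starts from the empirical mean of $b$ under $\hat p_M$, and its terminal reward is the expected reward of the next block, which is affine in the state. Choose the candidate with the largest resulting value.

Every value function in this induction is $(1/\lambda)$-Lipschitz, and so is every value function in the induction that defines $\widehat\OPT$. Up to an additive constant, each Bellman step therefore averages a function from family (iii). Telescoping gives $\widehat\OPT\ge\OPT-T\eps$. Together with (i) for the anchor blocks, it also shows that the value of the chosen plan changes by $O(L\eps)$ when $\hD$ is replaced by $\calD$.

Apply Lemmas~\ref{lem:anchor} and~\ref{lem:goodanchor} under $\hD$ and transfer the results to $\calD$. Whenever $\Ms$ is a candidate,
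\[
V_{M_e}(\pi_e)\ge L\cdot\OPT/T-O(\ell+L\eps),\qquad g_{M_e}(\hat p_{M_e})\ge\gs-5\lambda-O(\eps).
\]
The proof of Theorem~\ref{thm:fast} uses the choice of plans only through these two inequalities. It therefore goes through with an added $O(n\eps)=O(\sqrt{n\beta})$ per stage. \qed

\subsection{Unknown $\lambda$}

\begin{proof}[Proof of Proposition~\ref{prop:unknownlambda}]
The arms are $-1,0,1$, and contexts are uniform on $\{\pm1\}^{T^2}$. Let $\eps=c_0\min\{\sqrt\lambda,1/(\lambda R)\}$ for a small constant $c_0\le1/4$. In all models, $r(x,\pm1)=\frac12$ and $r(x,0)=\frac12+\frac\eps8$. Model $M_0$ has $b\equiv1-\eps$, and $M_i$ has $b(x,a)=1-\eps+\eps ax^i$. Let $n$ be the number of pulls of nonzero arms.

Under $M_0$, each such pull costs at least $\eps/11$. So $\E_{M_0}n\le11R/\eps$, which is at most $T/4$ if $c$ is small enough. Under $M_i$,
\[
q_t=1-\eps+\eps(1-\lambda)^{t-1}+\eps\sum_{s<t}\omega_{t-s}a_sx_s^i ,
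\]
while under $M_0$ we have $q_t=1-\eps$ for $t\ge2$.

For $s\ne s'$, the average of $x_s^ix_{s'}^i$ over $i$ has expected absolute value at most $1/T$. Expanding the square of the last sum therefore shows that the KL divergence from $M_0$ to $M_i$, averaged over $i$, is
\[
O\big(\eps^2(1/\lambda+\lambda\E_{M_0}n)\big)=O(\eps^2/\lambda+\lambda\eps R)\le1/8
\]
for small $c_0$. By Pinsker's inequality, some $i$ has $\E_{M_i}n\le T/2$.

In this model, playing $a_t=x^i_t$ earns $T/2$. The algorithm earns at most $\frac12\sum_tq_t+\frac\eps8(T-n)$ in expectation, and $\sum_tq_t\le T-\eps(T-n)+\eps/\lambda$. Its regret is therefore at least $\frac{3\eps}{16}T-\frac{\eps}{2\lambda}\ge\eps T/16$.
\end{proof}

\end{document}
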